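# Optimal Rates of Euler Approximations of Diffusion Processes on Grids of Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the Euler scheme can converge when its $N$ grid points are arbitrary stopping times. Suppose that a Doss transformation has made the volatility the identity, and that the drift has bounded first and second derivatives and a uniformly invertible Jacobian. The smallest $L^p$ error at the terminal date then lies between $\exp(-CN^{3/4})$ and $\exp(-cN^{3/4})$. The smallest error over the whole path has order $N^{-3/2}$. Without the transformation, for smooth Lipschitz coefficients and a nonconstant elliptic volatility, no grid improves the $L^2$ rate $N^{-1/2}$ by more than a logarithmic factor. We also exhibit a scalar diffusion for which the best rates of the Euler, Milstein and transformed Euler schemes are respectively $N^{-1/2}$, $N^{-1}$ and faster than every power of $N$. These results count Euler steps, not the work of locating them. The optimal terminal rule observes the true error. If the drift also has bounded third derivatives, the rate $N^{-3/2}$ is attained without observing it.

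**Keywords:** *Euler scheme, Doss transformation, stopping times, lower error bounds, second-order bias.*

## 1 Introduction

Monte Carlo valuation in a diffusion model starts from a numerical solution of the stochastic differential equation (SDE)

$$dX_t=A(X_t)\,dt+B(X_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^d. \tag{1}$$

With $N$ equal steps, the error of the Euler scheme is generally of order $N^{-1/2}$. Detemple, Garcia and Rindisbacher (2003) first apply the change of variables of Doss (1977), which makes the volatility constant. The rate becomes $1/N$, the same as for the Milstein scheme. They work on equidistant grids, and describe $1/N$ as the best rate available to an Euler scheme. We ask how much more the transformation can deliver when the grid is chosen optimally.

Earlier work suggests that the grid should only affect constants. For scalar equations, outside a degenerate case, Clark and Cameron (1980), Cambanis and Hu (1996) and Müller-Gronbach (2004) prove lower bounds of order $1/N$. The last of these covers every method based on $N$ sequentially chosen point values of $W$. Stopping times lie outside that class, because they can depend on the path between grid points. They are studied by Newton (1990), Fukasawa (2011) and Fukasawa and Obłój (2020), and the gains found are again constant factors. For instance, hitting times of spheres multiply the asymptotic error variance of the Euler scheme by $d/(d+2)$.

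We show that, after the transformation, stopping times change the order itself. For smooth drifts with a uniformly invertible Jacobian, the optimal terminal error decays exponentially in $N^{3/4}$. A lower bound valid for every grid shows that the exponent $3/4$ is exact. No such gain is available before the transformation: the order stays at $1/2$.

The construction starts from a fact in Fukasawa (2011): a skewed stopping rule biases the discretization error. We choose the skew by feedback, so that each step tends to cancel the error already accumulated. The resulting chain is analyzed by the drift method of Hajek (1982). Our lower bound $N^{-3/2}$ for the whole path is a version of the free-knot spline bound for integrated Brownian motion; see Creutzig, Müller-Gronbach and Ritter (2007). Their splines have freely chosen slopes, whereas here the Euler recursion dictates the slopes. To our knowledge, the upper bounds and the terminal lower bound are new, even for the Ornstein–Uhlenbeck process.

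Section 2 gives the optimal rates without and with the transformation, and describes the grid. Section 3 treats estimators of expectations. Section 4 compares the results with the Milstein scheme, and Section 5 concludes. Proofs are in the appendix.

## 2 Optimal rates for estimators of solutions to SDEs

Let $W$ be a $d$-dimensional Brownian motion for a filtration satisfying the usual conditions. The filtration may contain additional randomness. A *grid with $N$ steps* is a sequence of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_N=T$. Write $\eta=\eta(t)$ for the last grid point not exceeding $t$. The Euler approximation and its error are

$$Y_t=x_0+\int_0^tA(Y_{\eta(s)})\,ds+\int_0^tB(Y_{\eta(s)})\,dW_s,\qquad U=X-Y.$$

For $1\le p<\infty$ define

$$\mathcal E_p(N)=\inf\|U_T\|_p,\qquad \mathcal E_p^*(N)=\inf\Big\|\sup_{t\le T}|U_t|\Big\|_p,$$

where the infima run over all grids with $N$ steps. The letters $c,C$ denote positive constants that depend neither on $N$ nor on the grid.

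### 2.1 The scheme in the original variables

We begin with a state-dependent volatility. Let $B_j$ be the $j$th column of $B$ and $\partial B_j$ its Jacobian.

**Theorem 1:** *Let $A$ be Lipschitz and let $B$ be $C^2$ with bounded first and second derivatives. Suppose that $[\partial B_iB_j](x^*)\ne0$ for some $i,j$ and some $x^*$ in the support of $X_T$. Then, for all large $N$,*

$$c\,N^{-1/2}(\log N)^{-2}\le\mathcal E_2(N)\le C\,N^{-1/2}.$$

When $B$ is everywhere invertible, the hypothesis only says that $B$ is not constant. In that case a change of variables preserving this regularity can raise the order only if it makes the volatility constant.

### 2.2 The scheme after the Doss transformation

A Doss transformation writes the state as $G(\hat X)$, where $\partial G=B\circ G$. The process $\hat X$ then has unit volatility. We drop the hats and consider

$$dX_t=A(X_t)\,dt+dW_t. \tag{2}$$

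If the original volatility and its inverse are bounded, $G$ is bi-Lipschitz and error bounds carry over to the original variables. We use two conditions.

- **(A1)** $A$ is $C^2$ with bounded first and second derivatives.
- **(A2)** $\partial A(x)$ is invertible for every $x$, and $\sup_x\|\partial A(x)^{-1}\|<\infty$.

Condition (A2) holds for uniformly mean-reverting drifts, meaning that $v\cdot\partial A(x)v\le-c|v|^2$ for all $x,v$. Examples are the Ornstein–Uhlenbeck process and Langevin diffusions with a strongly convex potential. Our main result is the following.

**Theorem 2:** *Consider (2) under (A1) and (A2), and let $1\le p<\infty$. For all large $N$,*

$$\exp(-CN^{3/4})\le\mathcal E_p(N)\le\exp(-cN^{3/4}),\qquad cN^{-3/2}\le\mathcal E^*_p(N)\le CN^{-3/2}.$$

*For each $N$, a single grid, independent of $p$, attains both upper bounds.*

The exponent has a simple informal explanation. To reach an error $e^{-K}$, the grid must cope with all events of probability about $e^{-K}$. One such event is that, with time $r$ remaining, the path stays in a ball of radius $\sqrt{r/K}$. The grid can then remove only about $r^{3/2}/\sqrt K$ of error, so the error must be kept below that level throughout. This takes about $K^{1/3}$ steps each time $r$ is halved. Since $r$ must be halved about $K$ times, $N$ is of order $K^{4/3}$.

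The grid in Theorem 2 observes $U$, and hence the solution. It identifies the limit of the Euler recursion, but it is not a simulation algorithm. The optimal pathwise rate does not need this information.

**Theorem 3:** *Consider (2) under (A1) and (A2), and suppose that $A$ also has bounded third derivatives. The bound $\|\sup_t|U_t|\|_p\le CN^{-3/2}$ is attained by a grid whose steps use only $A,\partial A,\partial^2A$ at the points $Y_{\tau_k}$ and the variables*

$$\Big(\sigma_k,\ w_{\sigma_k},\ \int_0^{\sigma_k}w_s\,ds,\ \int_0^{\sigma_k}w_sw_s^\top ds\Big),\qquad \sigma_k=\tau_{k+1}-\tau_k,\quad w_s=W_{\tau_k+s}-W_{\tau_k}.$$

*Apart from one final Gaussian step, these variables are rotated and rescaled independent draws from a law that depends only on $d$.*

Order $3/2$ is classical for Itô–Taylor schemes, which add correction terms to the recursion (Kloeden and Platen (1992)). Here the recursion is unchanged.

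The next result shows that (A2) can be relaxed at some cost in speed, but cannot be dropped.

**Theorem 4:** *Consider (2) under (A1).*

*(i) Suppose that $\partial A$ is everywhere invertible and $\log\|\partial A(x)^{-1}\|=o(|x|^2)$ as $|x|\to\infty$. Then $\mathcal E_p(N)=O(N^{-q})$ for all finite $p$ and $q$.*

*(ii) Let $d=3$, $T=1$, $x_0=0$, $A(x)=(0,\cos x_1,\sin x_1)$ and $g(x)=x_2\cos x_1+x_3\sin x_1$. For all large $N$ and every grid with $N$ steps,*

$$\mathbf E|U_1|\ge\mathbf E[g(X_1)-g(Y_1)]\ge c/N.$$

### 2.3 Construction of the grid

Take $T=1$. The rule monitors a process $V$. For Theorems 2 and 4(i), $V=U$. For Theorem 3,

$$V_t=\int_0^t\Big(\partial A(Y_\eta)(Y_s-Y_\eta)+\tfrac12\partial^2A(Y_\eta)[W_s-W_\eta,W_s-W_\eta]\Big)ds. \tag{3}$$

The parameters are $K\ge2$, $\theta\in(0,\frac12]$, a radius $D$, and the constant $R$ of Lemma 1 below. Put

$$\bar r(t)=\min(1-t,1/K),\qquad\varepsilon(t)=\theta^2K^{-1/2}\bar r(t)^{3/2},\qquad f(z)=\max(1-z,1/K).$$

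The function $\varepsilon$ is a shrinking tolerance. At $\tau_k$ set

$$\varepsilon_k=\varepsilon(\tau_k),\qquad z_k=|V_{\tau_k}|/\varepsilon_k,\qquad f_k=f(z_k),$$

$$h_k=(\theta f_k\varepsilon_k)^{2/3}=\theta^2f_k^{2/3}K^{-1/3}\bar r(\tau_k). \tag{4}$$

Let $n_k=V_{\tau_k}/|V_{\tau_k}|$, with a fixed unit vector used when $V_{\tau_k}=0$. Let $m_k$ be the unit vector in the direction of $\partial A(Y_{\tau_k})^\top n_k$. With $w_s=W_{\tau_k+s}-W_{\tau_k}$, the next step has length

$$\sigma_k=h_k\wedge\inf\{s:\ m_k\cdot w_s=\sqrt{h_k}\ \text{ or }\ |w_s|=R\sqrt{h_k}\}. \tag{5}$$

A step therefore ends early when the noise moves in the direction that enlarges the error. Steps also shorten as the error approaches the tolerance.

The rule halts at the first index $\nu$ for which

$$\tau_\nu\ge1-e^{-K},\quad\text{or}\quad z_\nu\ge2,\quad\text{or}\quad|Y_{\tau_\nu}|>D,\quad\text{or}\quad\nu=N-1.$$

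We then set $\tau_{\nu+1}=\dots=\tau_N=1$. Every path thus uses at most $N$ steps.

## 3 Estimators of expectations

On equidistant grids, the efficient design of Duffie and Glynn (1995) pairs $M$ replications with $N$ of order $\sqrt M$. The limit law then has a second-order bias, which Detemple, Garcia and Rindisbacher (2003) characterize and remove by adding a simulated term. The bias can also be removed by the choice of grid alone.

**Corollary 1:** *Consider (2) under (A1) and (A2), and let $g$ be Lipschitz. Let $Y^1,\dots,Y^M$ be independent Euler approximations on the grid of Theorem 2, with $N_M\ge C(\log M)^{4/3}$ steps and $C$ large enough. Then*

$$\sqrt M\Big(\frac1M\sum_{i=1}^Mg(Y_T^i)-\mathbf E\,g(X_T)\Big)\Rightarrow\mathcal N\big(0,\mathbf{var}[g(X_T)]\big).$$

*Under the hypotheses of Theorem 3, the same holds on the grid of that theorem whenever $N_M/M^{1/3}\to\infty$.*

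Some condition on the drift is needed here as well. In the example of Theorem 4(ii), the second-order bias persists on every grid with $N=O(\sqrt M)$.

## 4 A comparison with the Milstein scheme

In dimension one, the Milstein scheme adds $\frac12[BB'](Y_\eta)\big((W_t-W_\eta)^2-(t-\eta)\big)$ to the Euler step. On equidistant grids it has the same order as the transformed Euler scheme. On optimal grids the two can be far apart.

**Theorem 5:** *Let $d=1$ and $A=0$. Let $B$ be $C^3$ with bounded derivatives of orders one to three, and suppose that $[BB'](x_0)\ne0$. For all large $N$, on every grid with $N$ steps, the terminal $L^2$ error is at least $cN^{-1/2}$ for the Euler scheme and at least $cN^{-1}$ for the Milstein scheme.*

*If $B(x)=\sqrt{1+x^2}$, then for every $q$ there are grids on which the Euler scheme for $\operatorname{arsinh}X$, mapped back by $\sinh$, has terminal $L^2$ error $O(N^{-q})$.*

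Take $dX=\sqrt{1+X^2}\,dW$ with $x_0\ne0$. Equidistant grids attain both lower bounds. The optimal orders of the Euler, Milstein and transformed Euler schemes are therefore $1/2$, $1$ and $\infty$.

## 5 Conclusion

Making the volatility constant removes the martingale part of the Euler error. What remains has bounded variation and, under (A1) and (A2), can be steered by the timing of the steps. The limits of this steering are an error of order $N^{-3/2}$ along the path and an error exponentially small in $N^{3/4}$ at the terminal date. We have not identified the constant in the exponent, nor decided whether the logarithm in Theorem 1 is needed. We make no claim about total computing time.

## 6 Appendix: proofs

By scaling we take $T=1$. Write $W^*=\sup_{t\le1}|W_t|$. For (2), Gronwall's lemma gives, on every grid,

$$\sup_t(|X_t|+|Y_t|)\le C(1+W^*). \tag{6}$$

For (1) with Lipschitz coefficients, the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities bound every moment of the left side, uniformly over grids.

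Under (A1), $L\ge1$ denotes a bound for $\|\partial A\|$ and $\|\partial^2A\|$. Under (A2) it also bounds $\|\partial A^{-1}\|$. By Hadamard's global inverse theorem, $A$ is then a diffeomorphism of $\mathbb R^d$, and its inverse is $L$-Lipschitz.

We first prove five lemmas. The first shows that the step (5) is biased in the desired direction.

**Lemma 1:** *Let $S=1\wedge\inf\{s:W^1_s=1\text{ or }|W_s|=R\}$. There is $R\ge1$, depending only on $d$, such that*

$$\kappa:=-\mathbf E\int_0^SW_s^1\,ds>0,\qquad\mu:=\mathbf ES>0.$$

**Proof of Lemma 1:** Let $\zeta$ be the time at which $W^1$ first hits $1$. Optional stopping gives $\mathbf E[W_s^1;s<\zeta]=-\mathbf P(\zeta\le s)$. Hence $\mathbf E\int_0^{1\wedge\zeta}W^1_sds<0$. By dominated convergence the inequality persists with $S$ in place of $1\wedge\zeta$ when $R$ is large. Finally, $S>0$. ■

Call an interval *free* if its interior contains no grid point.

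**Lemma 2:** *Take a deterministic family of $n\ge2N$ intervals in $[0,1]$ with disjoint interiors. To each interval $I$ attach an event $\Gamma_I$ of probability at least $15/16$. On any grid with $N$ steps, with probability at least $3/4$, there are at least $n/4$ free intervals for which $\Gamma_I$ occurs.*

**Proof of Lemma 2:** More than $n/2$ intervals are free. By Markov's inequality, the probability that $n/4$ or more of the events fail is at most $1/4$. ■

**Lemma 3:** *Consider (2) under (A1) and (A2). There is $c_1>0$ with the following property. For any family as in Lemma 2 whose intervals are short enough, and any grid with $N$ steps, with probability at least $3/4$ some interval satisfies $\sup_I|U|\ge c_1|I|^{3/2}$.*

**Proof of Lemma 3:** For $I=[a,a+2\ell]$ put

$$\xi_I=\int_a^{a+\ell}\big(A(X_{t+\ell})-A(X_t)\big)dt=\partial A(X_a)\int_a^{a+\ell}(W_{t+\ell}-W_t)\,dt+O_{L^1}(\ell^2).$$

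The last integral is Gaussian with covariance $\frac23\ell^3$ times the identity. By (A2), the event $\Gamma_I=\{|\xi_I|\ge4c_1|I|^{3/2}\}$ has probability at least $15/16$ when $c_1$ and $\ell$ are small.

On a free interval the Euler drift is constant, so $\xi_I=U_{a+2\ell}-2U_{a+\ell}+U_a$. Apply Lemma 2. ■

**Lemma 4:** *Consider (2) under (A1). For each $C_0$ there is $C$ such that the following holds for $0\le s\le r\le1$ and $K\ge1$. If $\psi:[0,s]\to\mathbb R^d$ is $C^1$ with $|\psi(0)|\le C_0$ and $\int|\dot\psi|^2\le C_0$, then the solution started at $\psi(0)$ stays within $\sqrt{r/K}$ of $\psi$ on $[0,s]$ with probability at least $e^{-CK}$.*

**Proof of Lemma 4:** Put $\varphi(t)=\psi(t)-\psi(0)-\int_0^tA(\psi)$, so that $\int|\dot\varphi|^2\le C$. By Gronwall's lemma it suffices that $\sup|W-\varphi|\le\alpha:=e^{-L}\sqrt{r/K}$. The Cameron–Martin formula, symmetry and the Brownian small ball estimate (see Li and Shao (2001)) give

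$$\mathbf P\Big(\sup_{[0,s]}|W-\varphi|\le\alpha\Big)\ge e^{-\frac12\int|\dot\varphi|^2}\,\mathbf P\Big(\sup_{[0,s]}|W|\le\alpha\Big)\ge c\,e^{-Cs/\alpha^2}.\qquad■$$

The last lemma contains the analysis of the feedback rule.

**Lemma 5:** *Consider (2) under (A1). There are $\theta_0$ and $C_*\ge2$, depending only on $d$ and $L$, with the following property. Let $\lambda\in(0,1]$, $K\ge2$ and $D>0$ satisfy*

$$\lambda K^{1/6}\ge C_*,\qquad\lambda^4N\ge C_*K^{4/3},$$

$$|A(x)|\le\sqrt K\quad\text{and}\quad\|\partial A(x)^{-1}\|\le1/\lambda\qquad\text{for }|x|\le D.$$

*Run the rule of Section 2.3 with $\theta=\theta_0\lambda$ and either choice of $V$. Then*

$$\pi:=\mathbf P(\tau_\nu<1-e^{-K})\le C\big(Ne^{-c\lambda^2K}+e^{-cD^2}\big),$$

*where $c,C$ do not depend on $\lambda,K,D,N$. On the event $\{\tau_\nu\ge1-e^{-K}\}$,*

$$\sup_{t\le\tau_\nu}|V_t|\le3K^{-2},\qquad|V_{\tau_\nu}|\le3e^{-K}.$$

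**Proof of Lemma 5:** Write $\mathbf E_k$ for conditional expectation at $\tau_k$. In Steps 1 and 2 we work on $\{k<\nu\}$, and all constants depend only on $d$ and $L$.

*Step 1: one step of $V$.* By (4), $h_k\le K^{-4/3}$. Hence, for $s\le\sigma_k$,

$$Y_{\tau_k+s}-Y_{\tau_k}=w_s+A(Y_{\tau_k})s,\qquad|w_s|\le R\sqrt{h_k},\qquad|A(Y_{\tau_k})|s\le K^{-1/6}\sqrt{h_k}.$$

We claim that

$$\dot V_{\tau_k+s}=\partial A(Y_{\tau_k})w_s+O(K^{-1/6})\sqrt{h_k}. \tag{7}$$

For the process (3) this is immediate. For $V=U$, write

$$\dot U_t=[A(X_t)-A(Y_t)]+[A(Y_t)-A(Y_{\tau_k})].$$

The second bracket has the form (7) by Taylor's formula. The first is at most $L|U_t|$. Since $z_k<2$, Gronwall's lemma gives $|U_t|\le C(\varepsilon_k+h_k^{3/2})$ during the step. Moreover,

$$\varepsilon_k/\sqrt{h_k}=\varepsilon_k^{2/3}(\theta f_k)^{-1/3}\le\theta/K.$$

This proves (7).

Put $I_k=h_k^{-3/2}\int_0^{\sigma_k}w_sds$ and $S_k=\sigma_k/h_k$. Then $|I_k|\le R$ and $0\le S_k\le1$. The strong Markov property, rotation and scaling give $\mathbf E_k[m_k\cdot I_k]=-\kappa$ and $\mathbf E_kS_k=\mu$. Integrating (7) yields

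$$\Delta_k:=\frac{V_{\tau_{k+1}}-V_{\tau_k}}{\varepsilon_k}=\theta f_k\big(\partial A(Y_{\tau_k})I_k+O(K^{-1/6})\big). \tag{8}$$

It also gives $|V_t-V_{\tau_k}|\le C\theta f_k\varepsilon_k$ throughout the step.

*Step 2: a Lyapunov function.* Since $f_k\ge1/K$, (4) gives $h_k/\bar r(\tau_k)\le\theta^2f_k$. The function $\bar r$ is nonincreasing and $1$-Lipschitz. It follows that $\tau_{k+1}<1$ and

$$1\le\varepsilon_k/\varepsilon_{k+1}\le1+C\theta^2f_k.$$

Now $z_{k+1}=|z_kn_k+\Delta_k|\,\varepsilon_k/\varepsilon_{k+1}$, so $|z_{k+1}-z_k|\le C\theta f_k$.

If $z_k\ge\frac12$, then $|z_kn_k+\Delta_k|\le z_k+n_k\cdot\Delta_k+|\Delta_k|^2$. Since $|\partial A(Y_{\tau_k})^\top n_k|\ge\lambda$, (8) gives in that case

$$\mathbf E_k[z_{k+1}-z_k]\le\theta f_k\big(-\kappa\lambda+CK^{-1/6}+C\theta\big).$$

Define $\Phi_k=\int_0^{z_k}dy/f(y)$. As $f$ is $1$-Lipschitz, $f(y)=f_k(1+O(\theta))$ between $z_k$ and $z_{k+1}$. For small $\theta$, therefore,

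$$\Phi_{k+1}-\Phi_k=(z_{k+1}-z_k)/f_k+O(\theta^2).$$

Choose $\theta_0$ small and then $C_*$ large. With $\delta=\kappa\lambda\theta/2=\kappa\theta_0\lambda^2/2\le1$, we obtain

$$|\Phi_{k+1}-\Phi_k|\le1,\qquad\mathbf E_k[\Phi_{k+1}-\Phi_k]\le-\delta\quad\text{if }z_k\ge\tfrac12. \tag{9}$$

For small $\theta_0$ we also have $z_{k+1}\le3$, and $|V_t|\le3\varepsilon_k$ during the step. The two stated bounds on $V$ follow.

*Step 3: the tolerance is rarely breached.* We have $\Phi_k\le1$ when $z_k<\frac12$, and $\Phi_k\ge K$ when $z_k\ge2$. Suppose that $z_\nu\ge2$. Let $j-1$ be the last index before $\nu$ with $z_{j-1}<\frac12$; it exists because $z_0=0$. Then $\Phi_j\le2$, and from index $j$ the sequence $\Phi$ reaches $K$ before $z$ returns below $\frac12$.

By (9) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\delta\Phi_k}$ is a supermartingale as long as $z_k\ge\frac12$ and $k<\nu$. Apply the maximal inequality for each fixed $j$ and sum over $j$. This gives

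$$\mathbf P(z_\nu\ge2)\le Ne^{-\delta(K-2)}.$$

*Step 4: the budget is rarely exhausted.* Let $n=N-1$ and $\chi_k=\mathbf 1_{\{z_k<1/2\}}$. The processes

$$Z_j=\Phi_{j\wedge\nu}+\sum_{k<j\wedge\nu}(\delta-2\chi_k),\qquad Z_j'=\sum_{k<j\wedge\nu}\chi_k(\mu-S_k)$$

are supermartingales that start at zero and have increments bounded by $3$. By Azuma's inequality, $Z_n\le\delta n/2$ and $Z_n'\le\mu\delta n/8$ outside an event of probability at most $2e^{-c\lambda^4N}\le2e^{-c\lambda^2K}$.

If both inequalities hold and $\nu=n$, then $\sum_{k<n}\chi_k\ge\delta n/4$, because $\Phi_n\ge0$. Consequently $\sum_{k<n}\chi_kS_k\ge\mu\delta n/8$.

Consider the clock $\Lambda(t)=K^{1/3}\int_0^tdu/\bar r(u)$. It satisfies $\Lambda(1-e^{-K})\le2K^{4/3}$. By (4), a step with $\chi_k=1$ advances it by at least $\theta^2S_k/2$. Hence

$$\Lambda(\tau_n)\ge\theta^2\mu\delta n/16\ge c\lambda^4N>2K^{4/3}$$

when $C_*$ is large. In this case $\tau_\nu\ge1-e^{-K}$.

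Finally, (6) gives $\mathbf P(|Y_{\tau_\nu}|>D)\le Ce^{-cD^2}$. Adding the three probabilities completes the proof. ■

We now prove the theorems in the order stated.

**Proof of Theorem 1:** The upper bound is the classical estimate for the equidistant grid.

For the lower bound, choose an entry $\phi$ of $B$ and a ball centered at $x^*$ on which $|\partial\phi\,B|\ge c$. Let $r=c_2/\log N$ and $a=1-r$. Let $\Omega_a$ be the event that $X_a$ lies in the concentric ball of half the radius. Then $\mathbf P(\Omega_a)\ge c$ for large $N$. All expectations and $L^2$ norms in this proof are conditional on $\Omega_a$.

Let $\zeta$ be the first exit of $X$ from the larger ball after $a$. The exponential martingale inequality gives $\mathbf P(\zeta<1)\le Ce^{-c/r}\le N^{-4}$ when $c_2$ is small. Let $\rho$ be the first grid point in $[a,1]$.

*Step 1: the grid cannot wait until the very end.* Put $w_t=W_t-W_a$. The Itô–Taylor expansion reads

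$$X_1=X_a+A(X_a)r+B(X_a)w_1+\sum_{i,j}[\partial B_iB_j](X_a)\int_a^1w_t^j\,dW_t^i+O_{L^2}(r^{3/2}).$$

The sum has norm at least $cr$. It is orthogonal to every affine function of $w_1$ with $\mathcal F_a$-measurable coefficients. One such function is

$$Y^0=Y_a+A(Y_{\eta(a)})r+B(Y_{\eta(a)})w_1.$$

Hence $\|X_1-Y^0\|\ge cr$ for large $N$. The Euler coefficients do not change on $[a,\rho)$, so

$$\|Y_1-Y^0\|^2\le C\,\mathbf E\big[(1-\rho)(1+\sup|Y|^2)\big]\le C\|1-\rho\|.$$

Therefore

$$\|U_1\|+C\|1-\rho\|^{1/2}\ge cr. \tag{10}$$

*Step 2: after $\rho$, the martingale error dominates.* Put $\alpha_t=A(X_t)-A(Y_\eta)$ and $\beta_t=B(X_t)-B(Y_\eta)$. With $t_k=(\tau_k\vee\rho)\wedge\zeta$, define

$$\Sigma^2=\|U_\rho\|^2+\mathbf E\int_\rho^1|\beta_t|^2dt,\qquad J=\Big\|\int_\rho^1|\alpha_t|\,dt\Big\|,\qquad Q=\sum_{k<N}\mathbf E(t_{k+1}-t_k)^2.$$

Itô's isometry and Doob's inequality give $\|U_1\|\ge\Sigma-J$ and $\|\sup_{t\ge\rho}|U_t|\|\le2\Sigma+J$.

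On $[t_k,t_{k+1}]$ the process $Z_t=\phi(X_t)-\phi(X_{t_k})$ is bounded, has bounded drift, and has volatility between $c$ and $C$. Itô's formula gives

$$\mathbf EZ_{t_{k+1}}^4\le C\,\mathbf E\int_{t_k}^{t_{k+1}}Z_t^2dt,\qquad c(t_{k+1}-t_k)\le Z_{t_{k+1}}^2-2\int_{t_k}^{t_{k+1}}Z_t\,dZ_t.$$

Square the second inequality, use the first, and sum over $k$. We find

$$Q\le C\,\mathbf E\int_\rho^1|B(X_t)-B(X_\eta)|^2dt\le C(\Sigma+J)^2.$$

In the other direction, BDG gives $\mathbf E\sup_{[t_k,t_{k+1}]}|X_t-X_{t_k}|^4\le C\,\mathbf E(t_{k+1}-t_k)^2$. Applying Cauchy–Schwarz on each step, and separately on $\{\zeta<1\}$, yields

$$\mathbf E\int_\rho^1|X_t-X_\eta|^2dt\le CQ+CN^{-2}.$$

Since $|\alpha_t|\le C(|X_t-X_\eta|+|U_\eta|)$, it follows that $J\le C\sqrt r\,(\Sigma+J)+C/N$. For large $N$ this implies $J\le\Sigma/2+C/N$. Thus

$$\|U_1\|\ge\tfrac13(\Sigma+J)-C/N\ge c\sqrt Q-C/N.$$

On $\{\zeta\ge1\}$ the $N$ increments $t_{k+1}-t_k$ sum to $1-\rho$. Hence $NQ\ge\|1-\rho\|^2-N^{-4}$, and

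$$\|U_1\|\ge cN^{-1/2}\|1-\rho\|-C/N.$$

By (10), either $\|U_1\|\ge cr$ or $\|1-\rho\|\ge cr^2$. The lower bound follows in both cases. ■

**Proof of Theorem 2:** *Upper bounds.* Use Lemma 5 with $V=U$. When $\tau_\nu\ge1-e^{-K}$, the final step changes $U$ by at most $Ce^{-K}(1+W^*)$. On the complementary event use (6) and Cauchy–Schwarz. This gives

$$\|U_1\|_p\le C\big(e^{-K}+\pi^{1/(2p)}\big),\qquad\Big\|\sup_t|U_t|\Big\|_p\le C\big(K^{-2}+\pi^{1/(2p)}\big). \tag{11}$$

Take $\lambda=1/L$, $K=(\lambda^4N/C_*)^{3/4}$ and $D=\sqrt K/(2L)$. For large $N$ the hypotheses of Lemma 5 hold and $\pi\le e^{-cK}$. Both upper bounds follow.

*Pathwise lower bound.* Apply Lemma 3 to $2N$ equal intervals.

*Terminal lower bound.* Fix a grid and put $K=\lceil C_2N^{3/4}\rceil$, with $C_2$ chosen below. We prove that

$$\mathbf P\big(|U_1|\ge e^{-CK}\big)\ge e^{-CK}, \tag{12}$$

which implies the bound for every $p$.

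*Step 1: the error must reach a shrinking barrier.* Let $r_0=1/(4L)$. By (6), there is $H$, independent of the grid, such that $\sup(|X|+|Y|)\le H$ with probability at least $3/4$. For $0<r\le r_0$ put

$$b(r)=32LK^{-1/2}r^{3/2}+2H(r/r_0)^{5/2}.$$

Then $b(r)\le Cr^{3/2}$ and $b'(r)\le5b(r)/(2r)$. For large $K$ and $r\le2^{-K}$ we also have $b(r)\le64LK^{-1/2}r^{3/2}$.

For $j=K,\dots,2K-1$, cut $[1-2^{-j},1-2^{-j-1}]$ into $\lceil2N/K\rceil$ equal intervals. There are at least $2N$ intervals in all. For large $N$, each satisfies $|I|\ge(1-t)K/(6N)$ for all $t\in I$. By Lemma 3, with probability at least $3/4$ some $t\in[1-2^{-K},1-4^{-K}]$ has

$$|U_t|\ge c_1\Big(\frac K{6N}\Big)^{3/2}(1-t)^{3/2}\ge b(1-t).$$

The last inequality holds when $C_2$ is large, since $K^2\ge C_2^2N^{3/2}$.

Let $\sigma$ be the first time $t\ge1-r_0$ at which $|U_t|\ge b(1-t)$. Since $b(r_0)>H$, the event

$$E=\{1-r_0<\sigma\le1-4^{-K},\ |X_\sigma|\le H\}\in\mathcal F_\sigma$$

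has probability at least $1/2$. On $E$ write

$$r=1-\sigma,\qquad b=b(r)=|U_\sigma|,\qquad n=U_\sigma/b,\qquad a=\sqrt{r/K}.$$

Note that $Lra\le b/32$.

Let $v$ be the left derivative of $U$ at $\sigma$. It exists because the grid is finite. We have $n\cdot U_t<b(1-t)$ just before $\sigma$, with equality at $\sigma$. Consequently

$$n\cdot v\ge-b'(r)\ge-5b/(2r). \tag{13}$$

*Step 2: the error can survive until the next grid point.* Let $\rho$ be the first grid point in $[\sigma,1]$. Define the $\mathcal F_\sigma$-measurable path

$$\psi(t)=A^{-1}\big(A(X_\sigma)+13\,b\,r^{-2}(t-\sigma)\,n\big),\qquad\sigma\le t\le1.$$

It starts at $X_\sigma$ and satisfies $\int|\dot\psi|^2\le169L^2b^2/r^3\le C$. By Lemma 4 and the strong Markov property, the event

$$E'=E\cap\{|X_t-\psi(t)|\le a\text{ on }[\sigma,\rho]\}\in\mathcal F_\rho$$

has probability at least $\frac12e^{-CK}$. Indeed, it contains the corresponding event with $[\sigma,1]$ in place of $[\sigma,\rho]$.

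On $[\sigma,\rho)$ the Euler drift is the one in force just before $\sigma$. Hence $\dot U_t=v+A(X_t)-A(X_\sigma)$ there. Put $u=(\rho-\sigma)/r$. On $E'$, (13) gives

$$|U_\rho|\ge n\cdot U_\rho\ge b\big(1-\tfrac52u+\tfrac{13}2u^2\big)-Lra\ge\tfrac34b-\tfrac1{32}b\ge\tfrac12b.$$

*Step 3: on a quiet path, later steps cannot remove the error.* On $E'$ we have $|X_\rho|\le C$. Apply Lemma 4 at $\rho$ with a constant path. With conditional probability at least $e^{-CK}$, we have $|X_t-X_\rho|\le a$ on $[\rho,1]$.

On that event put $\omega=\sup_{t\ge\rho}|U_t-U_\rho|$. For $t\ge\rho$ we have $\eta(t)\ge\rho$, so

$$|\dot U_t|\le L(|X_t-X_\eta|+|U_\eta|)\le L(2a+|U_\rho|+\omega).$$

Since $Lr\le1/4$, this gives $\omega\le b/16+(|U_\rho|+\omega)/4$, that is, $\omega\le b/12+|U_\rho|/3$. Therefore

$$|U_1|\ge\tfrac23|U_\rho|-\tfrac1{12}b\ge\tfrac14b\ge K^{-1/2}8^{-K}.$$

Multiplying the probabilities proves (12). ■

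**Proof of Theorem 3:** Take $V$ as in (3), with the parameters used for Theorem 2. The increment of $V$ over a step is

$$\partial A\Big(\int_0^{\sigma_k}w_sds+\tfrac12\sigma_k^2A\Big)+\tfrac12\int_0^{\sigma_k}\partial^2A[w_s,w_s]\,ds,$$

with all coefficients evaluated at $Y_{\tau_k}$. The rule thus uses only the stated data. The assertion about their law follows from (5) and the strong Markov property.

For $t<\tau_\nu$, Taylor's formula and the bounds in Step 1 of Lemma 5 give

$$|A(Y_t)-A(Y_\eta)-\dot V_t|\le C(1+|A(Y_\eta)|)h_k^{3/2}\le C(1+W^*)K^{-2}.$$

Hence, for $t\le\tau_\nu$,

$$|U_t|\le L\int_0^t|U_s|\,ds+|V_t|+C(1+W^*)K^{-2}.$$

On $\{\tau_\nu\ge1-e^{-K}\}$, Lemma 5 and Gronwall's lemma bound $U$ by $C(1+W^*)K^{-2}$ up to $\tau_\nu$. The final step and the complementary event are handled as in (11). ■

**Proof of Theorem 4:** (i) Take $K=N^{1/2}$, $\lambda=N^{-1/100}$ and $D=C_3\sqrt{\log N}$. For any fixed $C_3$, the growth condition ensures that the hypotheses of Lemma 5 hold for large $N$. Choose $C_3$ so large that $\pi=O(N^{-2pq})$, and use (11).

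(ii) Here $X^1=Y^1=W^1$ and $U^2_1+iU^3_1=\int_0^1(e^{iW^1_t}-e^{iW^1_\eta})\,dt$. Also

$$g(X_1)-g(Y_1)=\operatorname{Re}\big[e^{-iW_1^1}(U_1^2+iU_1^3)\big]\le|U_1|.$$

Conditioning on $\mathcal F_t$ inside the integral gives

$$\mathbf E[g(X_1)-g(Y_1)]=\mathbf E\int_0^1e^{-(1-t)/2}\big(1-\cos(W_t^1-W_\eta^1)\big)dt.$$

Cut $[0,1]$ into $2N$ intervals of length $\ell$. On a free interval $I$, the integral of $1-\cos(W_t^1-W_\eta^1)$ is at least $\xi_I=\ell-|\int_Ie^{iW_t^1}dt|$.

The $\xi_I$ are identically distributed. By scaling and Taylor's formula, $\xi_I/\ell^2$ converges in law to $\frac12\int_0^1(W_t^1-\int_0^1W^1)^2dt$, which is positive almost surely. Lemma 2 applies with $\Gamma_I=\{\xi_I\ge c\ell^2\}$ and gives the lower bound $cN\ell^2\ge c'/N$. ■

**Proof of Corollary 1:** Let $X^i$ be the solution driven by the same Brownian motion as $Y^i$. Replacing each $Y_T^i$ by $X_T^i$ changes the normalized estimator by at most $C\sqrt M\,\|U_T\|_1$ in $L^1$. This tends to zero by Theorem 2 or Theorem 3. The central limit theorem completes the proof. ■

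**Proof of Theorem 5:** For both schemes, $U_1=\int_0^1(B(X_t)-\gamma_t)\,dW_t$ for a square-integrable adapted process $\gamma$. On a free interval, $\gamma$ is constant for the Euler scheme and an affine function of $W_t$ for the Milstein scheme. Itô's isometry gives

$$\mathbf EU_1^2\ge\mathbf E\sum_{I\text{ free}}\xi_I^2.$$

Here $\xi_I$ is the $L^2(I)$ distance from $B(X)$ to $\operatorname{span}\{1\}$ for the Euler scheme, and to $\operatorname{span}\{1,W\}$ for the Milstein scheme.

Choose $t_0$ so that, with probability at least $31/32$, $X$ stays until $t_0$ in a neighborhood of $x_0$ where $|B|\ge c$ and $|B'|\ge c$. Cut $[0,t_0]$ into $2N$ intervals $I=[a,a+\ell]$. With $w_s=W_{a+s}-W_a$ and coefficients evaluated at $X_a$,

$$B(X_{a+s})=B+BB'w_s+\tfrac12B(BB')'w_s^2-\tfrac12B(B')^2s+O_{L^2}(\ell^{3/2}).$$

Let $\tilde w_u=\ell^{-1/2}w_{\ell u}$, a standard Brownian motion, and measure distances in $L^2(0,1)$. For the Euler and Milstein schemes respectively,

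$$\xi_I/\ell\ge|BB'|\operatorname{dist}(\tilde w,\operatorname{span}\{1\})-O_{L^2}(\sqrt\ell),$$

$$\xi_I/\ell^{3/2}\ge\tfrac12|B|(B')^2\operatorname{dist}\big(u\mapsto u,\ \operatorname{span}\{1,\tilde w,\tilde w^2\}\big)-O_{L^2}(\sqrt\ell).$$

Both distances are positive almost surely. For the second, $u$ cannot be a function of $\tilde w_u$, because $\tilde w$ returns to zero. Lemma 2 now gives $\mathbf EU_1^2\ge cN\ell^2$ and $\mathbf EU_1^2\ge cN\ell^3$, which are the two lower bounds.

For $B(x)=\sqrt{1+x^2}$, the process $\hat X=\operatorname{arsinh}X$ solves $d\hat X=-\frac12\tanh\hat X\,dt+dW$. This drift satisfies (A1), and the reciprocal of its derivative at $y$ has modulus $2\cosh^2y$. Theorem 4(i) therefore applies to its Euler approximation $\hat Y$. Finally, (6) gives

$$|\sinh\hat X_1-\sinh\hat Y_1|\le e^{C(1+W^*)}|\hat X_1-\hat Y_1|.$$

Hölder's inequality and Theorem 4(i) with $p=4$ finish the proof. ■

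## References

[1] Cambanis, S. and Y. Hu, "Exact convergence rate of the Euler–Maruyama scheme, with application to sampling design," *Stochastics and Stochastics Reports*, 59, 1996: 211–240.

[2] Clark, J. M. C. and R. J. Cameron, "The maximum rate of convergence of discrete approximations for stochastic differential equations," in *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 25, Springer, 1980: 162–171.

[3] Creutzig, J., Müller-Gronbach, T. and K. Ritter, "Free-knot spline approximation of stochastic processes," *Journal of Complexity*, 23, 2007; arXiv:math/0612313.

[4] Detemple, J., Garcia, R. and M. Rindisbacher, "Asymptotic properties of Monte Carlo estimators of diffusion processes," CIRANO Scientific Series 2003s-11, 2003.

[5] Doss, H., "Liens entre équations différentielles stochastiques et ordinaires," *Annales de l'Institut H. Poincaré*, 13, 1977: 99–125.

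[6] Duffie, D. and P. Glynn, "Efficient Monte Carlo simulation of security prices," *Annals of Applied Probability*, 5, 1995: 897–905.

[7] Fukasawa, M., "Discretization error of stochastic integrals," *Annals of Applied Probability*, 21, 2011: 1436–1465.

[8] Fukasawa, M. and J. Obłój, "Efficient discretisation of stochastic differential equations," *Stochastics*, 92, 2020; arXiv:1506.05680.

[9] Hajek, B., "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, 14, 1982: 502–525.

[10] Kloeden, P. and E. Platen, *Numerical Solution of Stochastic Differential Equations*, Springer, 1992.

[11] Li, W. V. and Q.-M. Shao, "Gaussian processes: inequalities, small ball probabilities and applications," *Handbook of Statistics*, 19, 2001: 533–597.

[12] Müller-Gronbach, T., "Optimal pointwise approximation of SDEs based on Brownian motion at discrete points," *Annals of Applied Probability*, 14, 2004: 1605–1642.

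[13] Newton, N. J., "An efficient approximation for stochastic differential equations on the partition of symmetrical first passage times," *Stochastics and Stochastics Reports*, 29, 1990: 227–258.
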